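# MAXIMUM FLOW WITH $O(n^2)$ EXPECTED FLOW OPERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheriyan, Hagerup, and Mehlhorn counted the additions, subtractions, and comparisons of flow values separately from the other work of a maximum-flow algorithm. We ask how many of these flow operations are necessary. For zero-error randomized algorithms on networks with $n$ vertices and arbitrary real capacities, the answer is $\Theta(n^2)$ in expectation. On a dense network this is a constant number per edge, too few to sort the capacities. The upper bound extends to minimum-cost circulations with polynomially bounded integer costs. Only flow operations are counted: the result is a decision-tree bound, and we give no polynomial bound on the remaining computation.

**Key words.** network flow, maximum flow, flow operations, decision tree, log-concave density, set maxima

**AMS subject classifications.** 68Q25, 68W20, 90C35

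## 1. Introduction.

The capacities of a network are real numbers, but much of what a maximum-flow algorithm does is bookkeeping on a graph. Cheriyan, Hagerup, and Mehlhorn [CHM96] kept the two apart. They allowed no arithmetic on flow values except addition and subtraction, and they showed that far fewer than $nm$ *flow operations* suffice for a dense network with $n$ vertices and $m$ edges. Their open problems all concern running time. The question of how many flow operations the problem itself requires seems not to have been raised.

We answer it as a function of $n$. If all other computation is free, a zero-error randomized algorithm finds a maximum flow with $O(n^2)$ expected flow operations, and $\Omega(n^2)$ are necessary. Table 1 compares this with the bounds of [CHM96]. Like Fredman's bound for shortest paths [Fr76] and Komlós's for verifying spanning trees [Ko85], ours is a statement about decision trees. It does not improve any running time.

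TABLE 1. *Orders of the upper bounds for networks with $n$ vertices and real capacities.*

| Flow operations | Other work | Model | Source |
|---|---|---|---|
| $n^{8/3}(\log n)^{4/3}$ | $n^3/\log n$ | deterministic | [CHM96, Thm. 8.2] |
| $n^{5/2}\log n$ | $n^3$ | randomized | [CHM96, Thm. 8.1(c)] |
| $n^2$ (optimal) | unrestricted | randomized | this paper, Theorem 7.2 |

Later work sets a higher standard than the table suggests. Orlin [Or13] and Dadush, Orlin, Sidford, and Végh [DOSV25] reduce the problem to a sequence of approximate flow problems. In the latter reduction only $O(m)$ residual capacities matter altogether, each to inverse-polynomial accuracy. Extracting that many digits takes $\Theta(\log n)$ flow operations per capacity, so we regard $n^2\log n$ as the bound to beat, although we have not seen it stated. For polynomially bounded integer data, the running time has fallen to $m^{1+o(1)}$ [CKL+22] and recently to $m(\log n)^{O(1)}$ [Wi26]. A linear bound with real capacities is known for global minimum cuts in undirected graphs [GHM26]. For maximum flow we know of no earlier bound of $o(n^2\log n)$ flow operations.

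With a constant budget per edge, we can neither sort the capacities nor scale them, and we can change the flow on a typical edge only a constant number of times. Our algorithm therefore works in the dual. It keeps a log-concave density on vertex potentials and updates it by exponential weights (cf. [NR10]), using one sampled edge and an estimate of the excesses per step. It finds the optimum in $O(n\log n)$ steps. Searching the dual in order to look at few edges is an idea of [BBE+22], and merging vertices to remove the dependence on magnitudes follows [Or93]. Sampling only the correction to a stored flow is a standard form of variance reduction, also used in [Wi26].

Three further ingredients bring the total cost down to $O(n^2)$.

(1) A variant of weighted majority [LW94] guesses which edges are saturated. It gives extra weight to hypotheses far from its current guess, which limits it to $O(n^2)$ changes in all.

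(2) The excesses are stored in a tree built from the covariance of the density. The tree is obtained by ball growing [Aw85], in the manner of Ramsey partitions [MN07]; see [Sh17] for metric embeddings in flow problems. It remains usable for $\Omega(\log n)$ steps.

(3) Adaptively chosen queries for the largest edge in a set can be answered without sorting, provided that the caller branches rarely. This extends the sampling approach to set maxima of [GKKS93]. Preparing for all future queries by answering a few representative ones was suggested by [LW17].

After the preliminaries in §2, we give a generic algorithm in §3 and analyze it in §4. It leaves two data-structuring problems, which are solved in §§5 and 6. The main theorems follow in §7, and §8 lists open problems.

## 2. Definitions and notation.

A *network* is a directed graph $(V,E)$ without self loops, with $n$ vertices and $m\le n^2$ edges. Each edge $e$ has a real capacity $c_e\ge0$ and an integer cost $w_e$. A *circulation* is a vector $f$ with $0\le f_e\le c_e$ that conserves flow at every vertex. It has minimum cost iff its residual graph has no negative cycle.

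We assume that $|w_e|\le n^a$ for a fixed $a$, on which implied constants may depend. By adding isolated vertices and deleting edges, we may also assume that $n$ is sufficiently large and that all capacities are positive. We write $\log$ for the binary logarithm, $y^+$ for $\max\{y,0\}$, and $\mathbf 1_v$ for the unit vector of $v$.

The *flow values* are the capacities, zero, and the values computed from them. A *flow operation* adds, subtracts, copies, or compares flow values. Nothing else gives access to the capacities. All other computation is free, including exact computation with real numbers and random sampling. An algorithm is *zero-error* if its output is always correct.

Forming $|y|$ takes one comparison. We call this comparison *silent*, since its outcome is used for nothing else. All other comparisons are *visible*.

For $\pi\in\mathbb R^V$ and $e=(u,v)$, let $g_e(\pi)=\pi_u-\pi_v-w_e$. For a positive integer $W$, let $Q=[-W,W]^V$. A network is *$W$-regular* if $|w_e|\le W$ for all $e$ and there are a circulation $f^*$ and an integer vector $\pi^*\in Q$ such that

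(R1) $f^*_e=c_e$ if $g_e(\pi^*)>0$, and $f^*_e=0$ if $g_e(\pi^*)<0$;

(R2) the edges with $g_e(\pi^*)=0$ form a forest.

By (R1), $f^*$ has minimum cost. The uniqueness argument in the next lemma is from [GSW12].

LEMMA 2.1. *Without flow operations, one can choose random new costs and $W=n^{O(1)}$ such that every circulation optimal for the new costs is optimal for the old ones, and the new network is $W$-regular with probability at least $9/10$.*

*Proof.* Let $M=20n^2$ and replace $w_e$ by $n(nMw_e+\zeta_e)$, with the $\zeta_e$ independent and uniform in $\{0,\dots,M-1\}$. A negative simple residual cycle stays negative, which proves the first claim.

If the new optimum is not unique, the circulation polytope has two optimal vertices. Then one of the $2m$ bounds on the flows is tight for one optimum and not for another. Fix a bound on $f_e$ and all costs but that of $e$. If $f$ and $f'$ are optimal for a smaller and a larger cost of $e$, respectively, adding the two optimality inequalities gives $f_e\ge f'_e$. Hence the event occurs for this bound for at most one value of $\zeta_e$. The optimum $f^*$ is therefore unique with probability at least $1-2m/M\ge9/10$.

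In that case the edges with $0<f^*_e<c_e$ form a forest. Moreover, every simple residual cycle, other than the two arcs of one edge, has positive cost and thus cost at least $n$. Subtracting 1 from the cost of the residual arc of each edge outside the forest creates no negative cycle. Let $\pi^*_v$ be the least resulting cost of a possibly empty path starting at $v$. Then $g_e(\pi^*)$ is at least 1 on saturated edges, at most $-1$ on empty edges, and 0 on the forest. Take $W=n(1+\max_e|w_e|)$. □

Let $U>0$ be a flow value and $\Delta=U/2^{\lceil\log(n^9W)\rceil}$. For a flow value $y$ with $|y|\le U$, let $y'$ be $y$ rounded toward zero to a multiple of $\Delta$. To *read* $y$ is to determine the number $y'/U$. Binary long division does this with $O(\log n)$ flow operations.

Let $p$ be a log-concave probability density on $Q$. We write $\mathbf E_p$ for expectation over $\pi$ drawn from $p$, and $\|y\|_p$ for the standard deviation of $\langle y,\pi\rangle$. The norm $\|\cdot\|_1$ is the usual one. We need the following consequence of Borell's lemma [BGVV14, §2.4].

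*Fact* 2.2. There is an absolute constant $\kappa\ge1$ such that, for every log-concave $p$ and every affine $h\not\equiv0$, the number $\ell=(\mathbf E_ph^2)^{1/2}$ satisfies $\ell\le\kappa\,\mathbf E_p|h|$ and $\mathbf E_p\exp(|h|/(\kappa\ell))\le2$.

LEMMA 2.3. *Let $L$ be convex with $|L|\le|h_1|+|h_2|$, where the $h_i$ are affine and $\mathbf E_ph_i^2\le1$. Let $0<\eta\le1/(4\kappa)$, and let $\hat p$ be the density proportional to $p\exp(-\eta L)$. Then $\hat p$ is log-concave, and*

(a) *$\ln\hat p(\pi)-\ln p(\pi)\ge\eta(\mathbf E_pL-L(\pi))-4\kappa^2\eta^2$ wherever $p(\pi)>0$;*

(b) *$\|y\|_p/(4\kappa)\le\|y\|_{\hat p}\le4\kappa\|y\|_p$ for all $y$.*

*Proof.* Log-concavity is clear. By Fact 2.2 and Cauchy–Schwarz, $\mathbf E_p\exp(|L|/(2\kappa))\le2$. Comparing power series gives $\mathbf E_p\exp(-\eta L)\le1-\eta\mathbf E_pL+(2\kappa\eta)^2$, which implies (a).

The same exponential bound gives $\mathbf E_p(\hat p/p)^2\le4$ and $\mathbf E_p(p/\hat p)\le2$. Let $h$ and $\hat h$ be $\langle y,\pi\rangle$ minus its mean under $p$ and $\hat p$, respectively. Fact 2.2 yields $\mathbf E_ph^4\le24\kappa^4\|y\|_p^4$. By Cauchy–Schwarz,

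$$\|y\|_{\hat p}^2\le\mathbf E_p[h^2\hat p/p]\le\sqrt{96}\,\kappa^2\|y\|_p^2,\qquad \|y\|_p\le\kappa\,\mathbf E_p|\hat h|\le\sqrt2\,\kappa\|y\|_{\hat p}.\qquad\square$$

## 3. The generic algorithm.

Fix $\delta=n^{-3}$, $\theta=(\log n)/n$, and $\eta=10^{-4}\kappa^{-3}$. Statements involving $f^*$ or $\pi^*$ refer to a $W$-regular network. The algorithm has the following variables.

(1) A log-concave density $p$ on $Q$, initially uniform. It defines the *distance* $d(u,v)=\|\mathbf 1_u-\mathbf 1_v\|_p$.

(2) A partition of $V$ into *classes*, initially singletons. The class of $v$ has a *root* $\bar v$, and $v$ has an integer *offset* $o_v$, initially 0. The state is *sound* if $\pi^*_v=\pi^*_{\bar v}+o_v$ for all $v$. An edge is *external* if its ends lie in different classes.

(3) A *guess* $x\in\{0,1\}^E$, initially 0, which stands for a flow of $c_ex_e$ on each edge $e$. To *toggle* $e$ is to complement $x_e$.

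(4) The *excess vector* $r$. For a root $v$, $r_v$ is the net inflow into its class under the guess. For other vertices, $r_v=0$.

For an external edge $e=(u,v)$, define

$$h_e(\pi)=(1-2x_e)(\pi_{\bar u}+o_u-\pi_{\bar v}-o_v-w_e),\qquad \ell_e=(\mathbf E_ph_e^2)^{1/2}.$$

Thus $h_e(\pi)>0$ means that $\pi$ calls for toggling $e$. The gradient of $h_e$ is $\chi_e=(1-2x_e)(\mathbf 1_{\bar u}-\mathbf 1_{\bar v})$, and $\ell_e\ge\|\chi_e\|_p=d(\bar u,\bar v)$. Call $e$ *doubtful* if $\mathbf E_ph_e^+\ge\frac13\mathbf E_p|h_e|$, and let $K$ be the set of doubtful edges.

For the analysis, let $\phi_e=|f_e^*-c_ex_e|$ and

$$Y=\sum_{e\in K}c_e\ell_e,\qquad B=\sum_{e\text{ external},\ e\notin K}\phi_e\ell_e .$$

Since $f^*$ is a circulation and $f_e^*-c_ex_e=(1-2x_e)\phi_e$,

$$r=\sum_{e\text{ external}}\phi_e\chi_e,\qquad\sum_{e\text{ external}}\phi_e\ell_e\le Y+B.\tag{3.1}$$

The *excess problem* is to maintain $r$ under toggles and merges of classes while supporting the following operation.

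*estimate*;
Precondition: Distinct roots have distance at least $\delta$.
Returns *nil* if $K=\emptyset$ and $r=0$. Otherwise fixes a flow value $U>0$ and returns a random number $R$ and a random vector $\tilde r$, both as known multiples of $U$. Given any history, the following hold.

(E1) Always, $c_e\le U$ for $e\in K$, $U\le n^5R$, $\|\tilde r\|_p\le R$, and $\|\tilde r\|_1\le3n^5R$.

(E2) Except with probability $n^{-\omega(1)}$, $R$ is *good*, meaning that $R\le26(Y+B)$ and $\|\mathbf E[\tilde r\mid R]-r\|_1\le R/(nW)$.

Edges are sampled by a *race* of exponential variables (cf. [Co97]). Each $e\in K$ arrives at time $\xi_e/(c'_e\ell_e)$, or never if $c'_e=0$, where the $\xi_e$ are independent exponential variables of mean 1. Let $\tau$ be the smaller of $1/R$ and the first arrival time. The first edge to arrive *wins* if it arrives before time $1/R$.

The guess is controlled by a vote. Let $\mathcal C$ consist of all $z\in\{0,1\}^E$ that differ in fewer than $n$ positions from the indicator vector of $\{e:g_e(\pi)>0\}$, for some integer $\pi\in Q$. Then $\ln|\mathcal C|=O(n\log n)$. The *weight* of $z\in\mathcal C$ is

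$$2^{-\nu(z)}\exp(\theta\|z-x\|_1),$$

where $\nu(z)$ counts the calls *complain*$(e)$ so far at whose start $z_e=x_e$. Note that each toggle changes the weights.

```
PROCEDURE settle;
  while for some edge e the vectors z with z_e ≠ x_e
        carry at least 3/4 of the total weight
  do toggle e od;

PROCEDURE complain(e: edge);
  for all z ∈ C with z_e = x_e do ν(z) := ν(z) + 1 od;
  settle;

PROCEDURE merge(u, v: root);
  k := an integer nearest to E_p(π_v − π_u);
  add k to every offset in the class of v;
  unite the two classes, with root u;

GENERIC ALGORITHM:
  initialize; settle;
  loop
    while there are roots u ≠ v with d(u,v) < δ do merge(u,v) od;
    if estimate = nil then exit fi;
    run a race;
    multiply p by exp(−ηL), with L as in (3.2), and normalize;
    if an edge e won then complain(e) fi;
  end loop;
  finish.
```

The function used in the update is

$$L(\pi)=h_e(\pi)^+/\ell_e-\tau\langle\tilde r,\pi-\mathbf E_p\pi\rangle,\tag{3.2}$$

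where $e$ is the winner. The first term is omitted if no edge wins. By (E1), Lemma 2.3 applies to $L$. A pass through the loop that updates $p$ is a *step*.

The procedure *finish* sets $f_e=c_ex_e$ on external edges. On any other edge $e=(u,v)$, it sets $f_e=c_e$ or $f_e=0$ according as $o_u-o_v-w_e$ is positive or negative. If the remaining edges form a forest, it computes their flows from conservation, working inward from the leaves. Otherwise it fails. This takes $O(m+n)$ flow operations.

## 4. Analysis of the generic algorithm.

We show that each step, in expectation, improves either the density or the vote. Let $x^*_e=1$ if $f_e^*>c_e/2$ and $x_e^*=0$ otherwise. By (R1) and (R2), $x^*\in\mathcal C$. Let $Y_0$ be the contribution to $Y$ of the edges with $x_e=x_e^*$, and put

$$F(\pi)=\sum_{e\in K}c_eh_e(\pi)^+-\langle r,\pi\rangle,\qquad D=\mathbf E_pF-F(\pi^*).$$

LEMMA 4.1. *In a sound state, $D\ge(Y_0+B)/(6\kappa)$.*

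*Proof.* By (R1), $\phi_e=c_e$ if $h_e(\pi^*)>0$, and $\phi_e=0$ if $h_e(\pi^*)<0$. Hence $\phi_eh_e(\pi^*)=c_eh_e(\pi^*)^+\ge0$. With (3.1) this gives

$$D\ge\sum_{e\in K}\mathbf E_p[c_eh_e^+-\phi_eh_e]-\sum_{e\text{ external},\ e\notin K}\phi_e\mathbf E_ph_e .$$

The term of $e\in K$ is at least $(c_e-\phi_e)\mathbf E_ph_e^+\ge0$. If $x_e=x_e^*$, then $\phi_e\le c_e/2$, and the term is at least $c_e\ell_e/(6\kappa)$ by Fact 2.2. For $e\notin K$, we have $-\mathbf E_ph_e=\mathbf E_p|h_e|-2\mathbf E_ph_e^+\ge\ell_e/(3\kappa)$. □

LEMMA 4.2. *If the loop is left in a sound state, finish returns $f^*$.*

*Proof.* Here $K=\emptyset$ and $r=0$, so $D=0$, and $B=0$ by Lemma 4.1. Thus $\phi_e=0$ on all external edges. On the other edges $o_u-o_v-w_e=g_e(\pi^*)$, and the claim follows from (R1) and (R2). □

Let $\Omega$ be the total weight of $\mathcal C$. We use two potential functions,

$$\Gamma=\ln\Omega+\nu(x^*),\qquad\Phi=8n\ln n+1-\ln p(\pi^*).$$

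Both are $O(n\log n)$ initially.

LEMMA 4.3. *Always $\Gamma\ge0$, and each toggle decreases $\Gamma$ by at least $\theta/4$. Apart from its toggles, a call complain$(e)$ increases $\Gamma$ by at most $7/8$ if $x_e=x^*_e$, and decreases it by at least $1/8$ otherwise.*

*Proof.* The weight of $x^*$ is at least $2^{-\nu(x^*)}$, so $\Gamma\ge0$. A toggle multiplies $\Omega$ by at most $\frac34\exp(-\theta)+\frac14\exp(\theta)\le1-\theta/4$. In particular, *settle* terminates. Afterwards, for each $e$, more than a quarter of the weight agrees with $x_e$. A complaint halves this part and so multiplies $\Omega$ by at most $7/8$. It increments $\nu(x^*)$ exactly if $x_e=x_e^*$. □

LEMMA 4.4. *Suppose that at most $n^2$ steps have been executed. Then $\Phi\ge0$, and a merge can destroy soundness only if $\Phi\ge n^2$. Each step changes $\Phi$ by at most $2Wn^6$.*

*Proof.* With respect to the maximum norm, $L$ has Lipschitz constant at most $2/\delta+3n^5\le n^6$. This proves the last claim and shows that $\ln p$ is $n^8$-Lipschitz. Choose a cube in $Q$ of side $n^{-8}$ with corner $\pi^*$. Its probability is at least $p(\pi^*)n^{-8n}\exp(-1)=\exp(-\Phi)$, so $\Phi\ge0$.

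If *merge*$(u,v)$ destroys soundness, the integer $\pi^*_v-\pi^*_u$ differs from $\mathbf E_p(\pi_v-\pi_u)$ by at least $1/2$. On the whole cube, $\pi_v-\pi_u$ then differs from its mean by at least $1/4$. Since $d(u,v)<\delta$, Fact 2.2 gives $\exp(-\Phi)\le2\exp(-n^3/(4\kappa))$. □

LEMMA 4.5. *On a $W$-regular network, with probability at least $9/10$, the algorithm returns $f^*$ after $O(n\log n)$ steps and $O(n^2)$ toggles.*

*Proof.* Let $\sharp steps$ and $\sharp toggles$ count the steps and toggles so far, and define

$$\Psi=\Gamma+\frac{6\kappa}{\eta}\Phi+\frac\theta4\,\sharp toggles .$$

Consider a step in a sound state, and condition on a good value of $R$. Let $Y'=\sum_{e\in K}c'_e\ell_e$, and define $Z$ by

$$\frac1Z=\mathbf E\tau=\int_0^{1/R}\exp(-Y't)\,dt.$$

Then $R\le Z\le R+Y'\le27(Y+B)$, and $e$ wins with probability $c'_e\ell_e/Z$.

In a sound state, $|h_e|\le7W$ on $Q$, and hence $\ell_e\le7W$. Also $c_e-c'_e\le\Delta\le Z/(n^4W)$ by (E1). Up to errors of $O(1/n)$, therefore, some edge wins with probability $Y/Z$, and an edge with $x_e=x_e^*$ wins with probability $Y_0/Z$. Given $R$, the variables $\tau$ and $\tilde r$ are independent. The same estimates and (E2) thus yield

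$$\mathbf E\bigl[\mathbf E_pL-L(\pi^*)\bigr]=D/Z+O(1/n).$$

By Lemmas 2.3(a), 4.1, and 4.3, the expected change of $\Psi$ is at most

$$-\frac{Y}{8Z}+\frac{Y_0}Z-\frac{Y_0+B}{Z}+24\kappa^3\eta+O(1/n)\le-\frac1{216}+0.0024+O(1/n).$$

Values of $R$ that are not good contribute $o(1)$, since a step increases $\Psi$ by at most $n^{O(1)}$. The expected change is therefore at most $-1/500$.

Stop the process when it leaves the loop, loses soundness, or completes $n^2$ steps. Up to that time, $\Psi+\sharp steps/500$ is a nonnegative supermartingale with initial value $O(n\log n)$. With probability at least $9/10$, it never exceeds ten times that value. In this event $\sharp steps=O(n\log n)$ and $\sharp toggles=O(n^2)$, and soundness is preserved by Lemma 4.4. So the process stops by leaving the loop, and Lemma 4.2 applies. □

## 5. A solution to the excess problem.

Reading all of $r$ in every step would cost $\Theta(n^2(\log n)^2)$ flow operations, and even one addition per vertex and step is too much. We instead write $r$ as a flow on a tree of constant depth, read a small part of this flow, and sample the rest. Let $b=\lceil n^{1/20}\rceil$.

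LEMMA 5.1. *Let $\rho>0$. From a metric space with $N\le n$ points, one can delete at most $N/b$ points so that, when remaining points at distance at most $\rho$ are joined, every connected component has diameter at most $2\rho b\log n$.*

*Proof.* Pick a point, and let $P_i$ be the ball of radius $i\rho$ around it. Take the first $i\ge0$ with $|P_{i+1}|\le(1+1/b)|P_i|$. Then $i\le b\log n$. Set $P_i$ aside, delete $P_{i+1}\setminus P_i$, and repeat on the points outside $P_{i+1}$. Every component lies within one of the balls set aside. □

To *build the tree*, let $d_0$ be the current distance on the roots. Its nonzero values lie in $[\delta,2W]$. Put $\rho_j=b^j\delta/2$, and let $J=O(1)$ be minimal with $\rho_J\ge2W$. Apply Lemma 5.1 to all the roots once for each of $\rho_0,\dots,\rho_J$, and let $X$ be the union of the deleted sets. It contains at most a fraction $(J+1)/b<1$ of the roots.

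The *clusters of level $j$* are the components obtained by joining roots outside $X$ at distance at most $\rho_j$. They are nested. Level 0 consists of singletons, and level $J$ of one cluster. Join each cluster below level $J$ by an *arc* to the cluster of the next level that contains it. Attach each $v\in X$ by an arc to the singleton of a nearest root $\hat v\notin X$.

Choose a representative in each cluster, and let each $v\in X$ represent itself. For an arc $\alpha$, let $\chi_\alpha=\mathbf 1_u-\mathbf 1_v$, where $u$ and $v$ represent its lower and upper end. Let $y_\alpha$ be the sum of $r$ over the vertices below $\alpha$. Since the entries of $r$ sum to zero,

$$r=\sum_\alpha y_\alpha\chi_\alpha .$$

An arc is *marked* if it lies above a vertex of $X$. There are $O(n)$ arcs, of which $O(n/b)$ are marked. For an unmarked arc leaving a cluster of level $j$, put $\rho_\alpha=\rho_j$. Divide the unmarked arcs into $O(\sqrt n)$ *groups* of at most $\sqrt n$ arcs, so that all arcs in a group $H$ have the same value $\rho_\alpha=\rho_H$.

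We store $r$, all $y_\alpha$, and the sums $\Sigma_H=\sum_{\alpha\in H}|y_\alpha|$. Building the tree takes $O(n)$ flow operations. A toggle or merge changes at most two entries of $r$ and hence $O(1)$ stored values, each of which is updated with $O(1)$ flow operations. All comparisons involved are silent.

The tree is built at the first call of *estimate* and rebuilt after every $\lfloor\log b/\log(4\kappa)\rfloor=\Omega(\log n)$ steps. By Lemma 2.3(b), $d$ and $d_0$ differ by a factor of at most $b$ whenever the tree is used.

LEMMA 5.2. *Whenever the tree is used, $\|\chi_\alpha\|_p\le2b^3\rho_\alpha\log n$ for each unmarked arc $\alpha$, and*

$$\sum_{\alpha\text{ unmarked}}\rho_\alpha|y_\alpha|\le8b(Y+B).$$

*Proof.* Let $\alpha$ leave the cluster $C$ of level $j$. Both representatives lie in one cluster of level $j+1$, whose $d_0$-diameter is at most $2b^2\rho_j\log n$. This gives the first claim.

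As $\alpha$ is unmarked, the vertices below it are exactly those of $C$. By (3.1), $|y_\alpha|$ is at most the sum of $\phi_e$ over the external edges whose ends have roots $u\in C$ and $v\notin C$. If $v\notin X$, then $d_0(u,v)>\rho_j$. If $v\in X$, then $\hat v\notin C$, and $\rho_j<d_0(u,\hat v)\le2d_0(u,v)$.

An edge thus contributes to at most two arcs per level, and only at levels with $\rho_j<2d_0(u,v)$. Its total contribution to the sum is at most $8\phi_ed_0(u,v)\le8b\phi_e\ell_e$. Now use (3.1). □

LEMMA 5.3. *Apart from building the tree, estimate can be executed with $O(n^{0.95}\log n)$ flow operations, given an edge of largest capacity in $K$ if $K\ne\emptyset$.*

*Proof.* Compute

$$U=\max_{e\in K}c_e+\sum_{\alpha\text{ marked}}|y_\alpha|+\sum_H\Sigma_H,$$

where an empty maximum is 0. Then $U=0$ exactly if *nil* is to be returned. Otherwise read the marked $y_\alpha$ and all $\Sigma_H$, and put $S=\sum_H\rho_H\Sigma'_H$. By Lemma 5.2, $S\le8b(Y+B)$. Because we round toward zero, $\sum_{\alpha\in H}|y'_\alpha|\le\Sigma'_H$.

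A *draw* chooses $H$ with probability $\rho_H\Sigma_H'/S$, reads its arcs, and yields

$$\frac S{\rho_H\Sigma'_H}\sum_{\alpha\in H}y'_\alpha\chi_\alpha .$$

If $S=0$, a draw yields 0. A *batch* is $\sum_{\alpha\text{ marked}}y'_\alpha\chi_\alpha$ plus the average of $b^9$ independent draws. Its expectation is $\hat r=\sum_\alpha y'_\alpha\chi_\alpha$, and

$$\|\hat r-r\|_1=O(n\Delta)=O(U/(n^8W)).\tag{5.1}$$

By Lemma 5.2, a draw has $\|\cdot\|_p$-norm at most $T=2b^3S\log n$. This norm comes from an inner product, so the expected distance of a batch from $\hat r$ is at most $Tb^{-9/2}\le S/(2b)$. Changing one draw changes the distance by at most $2T/b^9$. By the bounded-differences inequality [Mc89], the distance exceeds $S/b$ with probability at most $\exp(-b/(32(\log n)^2))=n^{-\omega(1)}$.

Generate independent batches $r^{(1)}$ and $r^{(2)}$. Return

$$R=\|r^{(1)}\|_p+2S/b+U/n^5,$$

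together with $\tilde r=r^{(2)}$ if $\|r^{(2)}\|_p\le R$, and $\tilde r=0$ otherwise. We have $\|r^{(2)}\|_1\le2U+2S/\rho_0\le3n^5R$, and (E1) follows.

For (E2), suppose that $r^{(1)}$ is within $S/b$ of $\hat r$. Then $R\ge\|\hat r\|_p+S/b$, so $r^{(2)}$ is discarded with probability $n^{-\omega(1)}$. With (5.1) and the bound on $\|r^{(2)}\|_1$, this gives $\|\mathbf E[\tilde r\mid R]-r\|_1\le R/(nW)$.

Since $\ell_e\ge\delta$, each $|y_\alpha|$ and each $c_e$ with $e\in K$ is at most $(Y+B)/\delta$. Hence $U=O(n^4(Y+B))$. By (3.1) and (5.1),

$$R\le\|r\|_p+3S/b+2U/n^5\le26(Y+B).$$

Finally, the number of values read is $O(n/b+b^9\sqrt n)=O(n^{0.95})$. □

## 6. A solution to the largest-edge problem.

Order the edges by capacity, breaking ties by index. A query *largest*$(A)$, for $\emptyset\ne A\subseteq E$, returns the largest edge of $A$. One query supplies the edge needed in Lemma 5.3, and a few more decide a race.

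LEMMA 6.1. *A race can be run with $O(\log n)$ expected queries and $O((\log n)^2)$ expected further flow operations.*

*Proof.* We must find the edge with the greatest *key* $c'_e\ell_e/\xi_e$. Put the edges of $K$ into buckets according to $\lfloor\log(\ell_e/\xi_e)\rfloor$. Since $\delta\le\ell_e\le n^{O(1)}$, the expected number of nonempty buckets is $O(\log n)$.

Find and read the largest edge of each bucket, and let $k_0$ be the greatest key among these. No key exceeds $2k_0$. If $k_0=0$, no edge wins. Otherwise extract and read the edges of each bucket in decreasing order, stopping at the first key below $k_0/2$. The unread edges have keys below $k_0$, so the greatest key is found.

Except for one per bucket, the edges read arrive within four times the first arrival time. By memorylessness, the expected number of such edges is at most 4. □

For the next theorem, the *transcript* of an execution is its sequence of query answers and outcomes of visible comparisons.

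THEOREM 6.2. *Consider a deterministic algorithm on a fixed graph whose next action is determined by its transcript so far. Suppose that on every input its transcript has length at most $q\ge1$. Then its queries can be answered on line, without error, with $O(m+q(\log n)^4)$ expected comparisons.*

*Proof.* Let $\mathcal T$ be the set of transcripts that occur for some input. Then $|\mathcal T|\le(m+3)^q$, and each transcript determines its query sets. Let $k=\lceil\log n\rceil$. Form a sample $P$ by taking each edge independently with probability $1/k$, and sort it. This takes $O(m)$ expected comparisons.

For $\sigma\in\mathcal T$ and $e\in E$, define

$$\beta_e(\sigma)=\min\{\max(A\cap P):A\text{ is a query set of }\sigma,\ e\in A\},$$

where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. These thresholds are determined without further comparisons. Call $e$ a *violator* of $\sigma$ if $e>\beta_e(\sigma)$.

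CLAIM 1. *With probability at least $1-1/n$, every transcript has $O(q(\log n)^2)$ violators.*

*Proof.* The set of violators of $\sigma$ avoids $P$. It is a union of top segments, one from each query set of $\sigma$. For the given input, there are at most $(m+3)^{2q}$ such unions over all $\sigma$. A fixed set of size $N$ avoids $P$ with probability at most $\exp(-N/k)$. Apply the union bound with $N=k(2q\ln(m+3)+\ln n)$.

CLAIM 2. *Given the sorted sample, there is a distribution on tuples $(\sigma_1,\dots,\sigma_k)\in\mathcal T^k$ such that, for every $\sigma\in\mathcal T$, the expected number of edges with $\beta_e(\sigma)<\min_i\beta_e(\sigma_i)$ is at most $m/(k+1)$.*

*Proof.* Regard this number as the payoff of a finite zero-sum game in which one player chooses $\sigma$ and the other chooses the tuple. Against any distribution of $\sigma$, draw the $\sigma_i$ independently from the same distribution. For each $e$, by symmetry, $\beta_e(\sigma)$ is the strict minimum of the $k+1$ values with probability at most $1/(k+1)$. The minimax theorem gives the claim.

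Draw a tuple as in Claim 2, and put $\beta_e=\min_i\beta_e(\sigma_i)$. Compare every $e$ with $\beta_e$. We maintain a sorted list, initially $P$, and insert into it every edge with $e>\beta_e$. Each of these is a violator of some $\sigma_i$.

To answer *largest*$(A)$, first insert every unlisted $e\in A$ with $\beta_e>\max(A\cap P)$. Each edge of $A$ that is still unlisted satisfies $e\le\beta_e\le\max(A\cap P)$. The largest listed edge of $A$ is therefore the correct answer.

Since all answers are correct, the actual transcript $\sigma$ depends on the input alone, and not on the tuple. An edge inserted during a query has $\beta_e(\sigma)<\beta_e$, so there are at most $m/(k+1)$ such insertions in expectation. In the event of Claim 1, there are $O(q(\log n)^3)$ other insertions. Each insertion takes $O(\log n)$ comparisons. The complementary event adds $O(m(\log n)/n)$ to the expectation. □

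## 7. The number of flow operations.

THEOREM 7.1. *Fix $a\ge0$. Consider networks with $n$ vertices, at most $n^2$ edges, real capacities, and integer costs of absolute value at most $n^a$. If all other computation is free, a zero-error randomized algorithm finds a minimum-cost circulation with $O(n^2)$ expected flow operations.*

*Proof.* A *trial* perturbs the costs as in Lemma 2.1 and runs the generic algorithm, implemented as in §5 and Lemma 6.1. With probability at least $4/5$, the network is regular and the event of Lemma 4.5 occurs. Leaving the queries aside, the flow operations are then as follows.

(1) The $O(n^2)$ toggles, the merges, and *finish* use $O(n^2)$.

(2) The tree is built $O(n)$ times, which uses $O(n^2)$.

(3) The calls of *estimate* use $O(n^{1.95}(\log n)^2)$.

(4) By Lemma 6.1 and Markov's inequality, the $O(n\log n)$ races use at most $n^{3/2}$ flow operations and queries, except with probability $o(1)$.

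Only (3) and (4) involve queries or visible comparisons. Abort a trial before it exceeds $Cn^2$ flow operations outside the queries, for a suitable constant $C$, or a transcript length of $q=\lceil n^{1.96}\rceil$. It still returns an optimal circulation with probability at least $1/2$.

Fix the random choices of the trial in advance. It then satisfies the hypothesis of Theorem 6.2. Using fresh randomness, we answer its queries with $O(m+q(\log n)^4)=O(n^2)$ expected comparisons.

After the trial, use $O(m+n)$ flow operations to check that the output is a circulation and to determine its residual graph. Testing this graph for a negative cycle requires no flow operations. Repeat independent trials until an output passes both tests. The expected number of trials is at most 2. □

THEOREM 7.2. *If all other computation is free, a zero-error randomized algorithm finds a maximum flow in a simple directed graph with $n$ vertices and real capacities with $O(n^2)$ expected flow operations. Every zero-error algorithm needs $\Omega(n^2)$ flow operations on some such input.*

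*Proof.* Give all edges cost 0, and add an edge from the sink to the source with capacity $\sum_ec_e$ and cost $-1$. Theorem 7.1 gives the upper bound.

For the lower bound, take two sets $A$ and $A'$ of $k=\lfloor n/2\rfloor-1\ge2$ vertices each. Include all edges from the source to $A$, from $A$ to $A'$, and from $A'$ to the sink. Choose the capacities linearly independent over $\mathbb Q$, in $[1,2]$ on the middle edges and above $2k$ on the others.

The unique maximum flow saturates the middle edges. The flow from the source to $v\in A$ is thus the sum of the $k$ middle capacities at $v$. Every flow value is an integer combination of capacities, so by independence each middle capacity, or a copy of it, must be an operand of an addition or subtraction. At least $k^2/2$ flow operations are needed. □

## 8. Open problems.

(1) Do $O(m+n^{2-\epsilon})$ flow operations suffice, for some $\epsilon>0$? The obstacle in our approach is the repeated building of the tree in §5.

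(2) Can $O(n^2)$ flow operations be combined with polynomial running time? Both the vote in §3 and the game in §6 range over sets of exponential size.

(3) Does Theorem 7.2 hold for deterministic algorithms?
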